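# Lossless Sampling at Arbitrary Instants for Continuous-Time Data-Enabled Output Feedback Control under a Known Growth Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-enabled algorithms for continuous-time linear quadratic output feedback control need a sampled data matrix of maximal rank. Persistent excitation does not ensure this, because sampling can alias the unknown modes. This paper shows that aliasing can be removed exactly, with no bound on the frequencies and no condition on the sampling instants.

Consider a noise-free signal with at most $N$ exponential modes, whose real parts are at most a known number $\sigma$. After the signal passes through $(s-\sigma)^{-24N}$, its samples at any $N$ distinct positive instants span the same space as the whole record. They also bound the filtered record, with constants independent of the modes. The sample count is minimal. Among rational filters, the growth bound cannot be dropped, and the filter order needed at this count is optimal up to a constant factor.

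For minimal plants obeying the growth bound and driven by exciting sums of exponentials, policy iteration from a stabilizing gain therefore returns the optimal controller from arbitrarily timed samples. Piecewise constant inputs are covered when the samples follow the last switch. For plants at rest with $m$ inputs and order at most $n$, under the same growth bound, one explicit input makes any $2mn$ raw output samples determine the transfer matrix, and this count is minimal.

## 1 Introduction

When the state of a linear system is not measured, filtered inputs and outputs can take its place [2, 3]. Xie, Ni, Yang and Xu [1] use such a substitute state to solve the continuous-time linear quadratic regulator (LQR) problem without a model. For a plant of order $n$ with $m$ inputs, their algorithms require a matrix of sampled substitute states to have rank $(m+2)n$.

A main advantage claimed in [1] is that persistent excitation (PE) alone gives this rank, from as few as $(m+2)n$ samples and without restrictions on their timing. The argument establishes the rank of the continuous record, however, and not that of its samples. Example 2.4 shows that the sampled rank can be deficient for every number of samples.

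The step from a record to its samples is a recurring difficulty. Excitation implies that suitable instants exist [4]. Other works select such instants or postulate the sampled rank [5, 6, 7]. Guarantees for a prescribed clock require a period that is nonpathological for the unknown eigenvalues [8], or sufficiently fast sampling [9]. Generic instants suffice for analytic models [10], but this does not decide whether a given schedule works.

This paper asks whether one plant-independent operation can make every schedule work with the least possible number of samples. The main contributions are as follows. All concern noise-free data and a known bound $\sigma$ on the real parts of the modes.

- **A sampling theorem without a bandwidth.** After $24N$ identical first-order filters, a nonzero scalar signal of order $N$ has fewer than $N$ positive zeros. Any $N$ samples of a vector signal then preserve its span, and they satisfy an interpolation bound that is uniform over all frequencies (Theorems 3.1 and 3.4).
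- **Matching restrictions.** A rational filter with this property must have a pole with real part at least $\sigma$ and relative degree at least $2N-1$ (Theorem 3.6).
- **Control from arbitrary samples.** For minimal plants, an explicit multisine gives the rank required in [1] from any $2(m+1)n$ samples and any initial state. For cyclic dynamics and almost every input with $mn$ prescribed nonresonant modes, any $(m+2)n$ samples suffice (Theorem 4.1).
- **Identification.** For plants at rest, the filters can be moved to the input, and any $2mn$ raw samples identify the transfer matrix. For single-input single-output plants, output-error fitting then has no spurious stationary point among models that obey the growth bound strictly (Section 5).

For real exponents, the zero bound is classical and needs no filter. For complex exponents, the classical results hold on intervals whose length depends on the frequencies; see [12, 13] for the underlying theory of Chebyshev systems. The use of repeated summation to remove sign changes goes back to Fekete and Pólya [14], where the number of repetitions depends on the function. Iterated integrals are also standard in algebraic identification [11], whose determinants may vanish at isolated times. The determinants studied below occur in rational interpolation of the exponential, which [15] treats asymptotically under a bound on the nodes. The Toda and Freud identities used in the proof are classical [16]. To my knowledge, the estimate that is uniform over an entire half-plane of exponents is new.

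**Notation.** Write $D=d/dt$, and let $\hat w=\mathcal L(w)$ be the Laplace transform of $w$. The space $\operatorname{span}(w)$ is the span of $\{w(t):t\ge0\}$. The class $\mathcal S(N,\sigma)$ consists of the real vector signals satisfying $\pi(D)w=0$ for some real monic polynomial $\pi$ of degree at most $N$ with all zeros in $\operatorname{Re}s\le\sigma$. Zeros are counted with multiplicity unless called distinct.

## 2 Problem Formulation and Preliminaries

### 2.1 Problem Formulation

Consider the system and cost

$$\dot x=Ax+Bu,\qquad y=Cx,\qquad J(x_0,u)=\int_0^\infty (y^\top Qy+u^\top Ru)\,dt, \tag{1}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$, $Q\succeq0$ and $R\succ0$. The matrices $A,B,C$ and the state are unknown. Put $d(s)=\det(sI-A)$ and $G(s)=C(sI-A)^{-1}B$.

**Assumption 2.1.** The pair $(A,B)$ is controllable, and $(A,C)$ and $(A,Q^{1/2}C)$ are observable. The order $n$ is known, as is a number $\sigma\ge0$ that bounds the real parts of the eigenvalues of $A$ from above.

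For stable plants one may take $\sigma=0$. Let $P^*$ be the stabilizing Riccati solution for (1), and let $K_x^*=R^{-1}B^\top P^*$.

**Problem 2.2.** Choose an input and a filter such that the optimal controller can be computed from $T$ filtered samples, for every choice of instants $0<t_1<\dots<t_T$.

### 2.2 The Substitute State

Fix a monic Hurwitz polynomial $\Lambda$ of degree $n$, with controllable companion pair $(A_s,b_s)$. Put $\mathcal A_s=I_{m+p+1}\otimes A_s$ and $[\mathcal B^u,\mathcal B^y,\eta_0]=I_{m+p+1}\otimes b_s$. The substitute state of [1] is

$$\dot\eta=\mathcal A_s\eta+\mathcal B^uu+\mathcal B^yy,\qquad \eta(0)=\eta_0. \tag{2}$$

A covector $\theta$ corresponds to polynomial rows $\theta_u,\theta_y,\theta_\epsilon$ of degree less than $n$, and

$$\Lambda\,\theta^\top\hat\eta=\Theta_1\hat u+\Theta_0,\qquad \Theta_1=\theta_u+\theta_yG,\quad \Theta_0=\theta_\epsilon+\theta_yC(sI-A)^{-1}x_0. \tag{3}$$

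Both $d\Theta_1$ and $d\Theta_0$ are polynomial, of degree less than $2n$. For fixed $x_0$, let $\mathcal V$ be the span of $\eta(t)$ over all times and all inputs. The next lemma restates facts from [1, Section 3].

**Lemma 2.3.** *Under Assumption 2.1, the following statements hold.*

*(a) There is a matrix $S$ with $x=S\eta$, $S\mathcal B^u=B$ and $S\mathcal A=AS$, where $\mathcal A=\mathcal A_s+\mathcal B^yCS$.*

*(b) The space $\mathcal V$ is $\mathcal A$-invariant, contains $\operatorname{im}\mathcal B^u$, and has dimension $(m+2)n$. Moreover, $\theta\perp\mathcal V$ if and only if $\Theta_1=0$ and $\Theta_0=0$.*

*Proof.* Choose $L$ with $\det(sI-A+LC)=\Lambda$. Expanding the adjugate defines $S$ through

$$S(sI-\mathcal A_s)^{-1}[\mathcal B^u,\mathcal B^y,\eta_0]=(sI-A+LC)^{-1}[B,L,x_0].$$

Thus $x=S\eta$. The pair on the left is controllable, so comparison of Markov parameters gives $S\mathcal B^u=B$, $S\mathcal B^y=L$ and $S\mathcal A_s=(A-LC)S$. This proves (a).

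Since $\dot\eta=\mathcal A\eta+\mathcal B^uu$, the space $\mathcal V$ is the smallest $\mathcal A$-invariant subspace containing $\eta_0$ and $\operatorname{im}\mathcal B^u$. Its annihilator is read from (3). Write $\theta_y=\sum_j\theta_{y,j}s^j$ and $\ell=\sum_j\theta_{y,j}CA^j$. Then

$$\theta_yC(sI-A)^{-1}=\ell(sI-A)^{-1}+(\text{a polynomial of degree less than }n-1). \tag{4}$$

By controllability, $\Theta_1=0$ forces $\ell=0$. Conversely, each $\theta_y$ with $\ell=0$ determines exactly one annihilator. By observability, these $\theta_y$ form a space of dimension $(p-1)n$. Hence $\dim\mathcal V=(m+2)n$. ∎

### 2.3 Excitation and Sampling

A smooth input is *PE of order $k$* if $r(D)u\not\equiv0$ for every nonzero polynomial row $r$ of degree less than $k$ [4].

**Example 2.4.** The experiment in [1, Section 6.1] has $n=2$, $m=p=1$, a Hurwitz matrix $A$, and the input

$$u=-0.2+0.2(\sin74\pi t+1.5\sin38\pi t+2\sin26\pi t+2.5\sin10\pi t).$$

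This input is PE of order 9 and has period 1. The signal $\eta$ is the sum of a 1-periodic signal and a transient annihilated by $d(D)\Lambda(D)$. If the sampling step is changed from 0.2 to 1, the samples span at most $1+4=5$ dimensions, however many are taken. The required rank is 6.

## 3 A Sampling Theorem without a Bandwidth

This section proves a uniform bound on zeros, converts it into a sampling theorem, and examines which hypotheses are necessary. Given $N\ge1$, put $\kappa=24N$ and define

$$\bar w(t)=\int_0^t\frac{(t-\tau)^{\kappa-1}}{(\kappa-1)!}\,e^{\sigma(t-\tau)}w(\tau)\,d\tau. \tag{5}$$

This is the response of $(s-\sigma)^{-\kappa}$ from rest. For $\sigma=0$ it is a chain of integrators.

### 3.1 Zeros of Filtered Signals

**Theorem 3.1.** *Let $\pi$ be a real monic polynomial of degree at most $N$ with all zeros in $\operatorname{Re}s\le\sigma$. Let $r\neq0$ be a real polynomial of degree less than $N$. On $t>0$, put*

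$$\mathcal K=\mathcal L^{-1}\!\left(\frac1{(s-\sigma)^{\kappa}\pi(s)}\right),\qquad f=r(D)\mathcal K .$$

*(a) The function $f$ has at most $\deg r$ zeros in $(0,\infty)$.*

*(b) For all $0<t_1<\dots<t_N$ and $t>0$, one has $|f(t)|\le\sum_{i=1}^N\gamma_i(t)|f(t_i)|$, where*

$$\gamma_i(t)=2^{N(N-1)/2}\,e^{\sigma(t-t_i)}\max\{1,(t/t_i)^{28N}\}\prod_{j\ne i}\left|\frac{t^{-1}-t_j^{-1}}{t_i^{-1}-t_j^{-1}}\right|.$$

Multiplication by $e^{-\sigma t}$ reduces the theorem to $\sigma=0$, which is assumed for the rest of this subsection. The proof shows that the Wronskians of $\mathcal K,\dot{\mathcal K},\dots$ never vanish. Their ratios satisfy sum rules over the poles, and the $\kappa$ poles at the origin dominate these sums.

Put $\Pi=s^\kappa\pi$. For a rational function $q$, define

$$\langle q\rangle=\sum\operatorname{Res}\frac{q(s)e^{ts}}{\Pi(s)},$$

where the sum runs over all finite poles. Below, $\sum_\lambda$ runs over the zeros of $\Pi$ with multiplicity. A dot denotes differentiation in $t$, and a prime denotes differentiation in $s$. A derivative has no residues, so

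$$\frac d{dt}\langle q\rangle=\langle\dot q+sq\rangle,\qquad \langle q'\rangle+t\langle q\rangle=\sum_\lambda\Big\langle\frac q{s-\lambda}\Big\rangle . \tag{6}$$

Since $\langle s^j\rangle=\mathcal K^{(j)}$, the determinant $W_k=\det[\langle s^{i+j}\rangle]_{i,j=0}^{k-1}$ is the Wronskian of $\mathcal K,\dots,\mathcal K^{(k-1)}$. Set $W_0=1$.

Wherever $W_1,\dots,W_k\ne0$, there are unique real monic polynomials $\psi_j$ of degree $j\le k$ with $\langle\psi_js^i\rangle=0$ for $i<j$. Put

$$h_j=\langle\psi_j^2\rangle=\frac{W_{j+1}}{W_j},\qquad \alpha_j=\frac{h_j}{h_{j-1}},\qquad \Gamma_j(\lambda)=\Big\langle\frac{\psi_j}{s-\lambda}\Big\rangle ,$$

with $\alpha_0=0$ and $\psi_{-1}=0$. For $j<k$ put $b_j=\langle s\psi_j^2\rangle/h_j$. Orthogonality and its time derivative give

$$\psi_{j+1}=(s-b_j)\psi_j-\alpha_j\psi_{j-1},\qquad \dot h_j=b_jh_j,\qquad \dot\psi_j=-\alpha_j\psi_{j-1}. \tag{7}$$

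The last identity also holds for $j=k$.

For fixed $k$, define the real functions $\beta_k=tb_{k-1}$ and $\Omega_k=-t^2\alpha_k$. At each zero $\lambda$ of $\Pi$, define

$$z=\frac{t\,\Gamma_k}{\Gamma_{k-1}},\qquad g=\frac{\psi_{k-1}\Gamma_{k-1}}{t\,h_{k-1}},\qquad \rho=-\frac{t\,\psi_k}{\psi_{k-1}},\qquad e_k=\frac{t\,\alpha_{k-1}\psi_{k-2}}{\psi_{k-1}}.$$

**Lemma 3.2.** *Wherever $W_1,\dots,W_k$ and the above denominators are nonzero,*

$$\sum_\lambda g=1,\qquad \sum_\lambda gz=k,\qquad \sum_\lambda z(1-gz)=\Omega_k, \tag{8}$$

$$g\,(z+\rho)=1,\qquad \rho=\beta_k-t\lambda+e_k, \tag{9}$$

$$t\dot z=(1+t\lambda-\beta_k)z-z^2+\Omega_k,\qquad t\dot\Gamma_{k-1}=(z+\beta_k)\Gamma_{k-1}. \tag{10}$$

*If $\rho\ne0$, then $e_{k+1}=\Omega_k/\rho$.*

*Proof.* If $\deg q\le j$, orthogonality gives $\langle q\psi_j/(s-\lambda)\rangle=q(\lambda)\Gamma_j(\lambda)$. Applying the second identity in (6) to $\psi_{k-1}^2$, $\psi_k\psi_{k-1}$ and $\psi_k^2$ therefore gives

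$$t h_{k-1}=\sum_\lambda\psi_{k-1}\Gamma_{k-1},\qquad k h_{k-1}=\sum_\lambda\psi_{k-1}\Gamma_k,\qquad t h_k=\sum_\lambda\psi_k\Gamma_k. \tag{11}$$

These identities require only $W_1,\dots,W_k\ne0$.

The polynomial $(\psi_k(s)-\psi_k(\lambda))/(s-\lambda)$ is monic of degree $k-1$. Evaluating $\langle\psi_k\psi_{k-1}/(s-\lambda)\rangle$ in two ways thus yields

$$\psi_{k-1}\Gamma_k-\psi_k\Gamma_{k-1}=h_{k-1}.$$

This is the first identity in (9). The second is the recurrence in (7). Since $g\rho=1-gz$, (11) becomes (8).

By (6) and (7),

$$\dot\Gamma_k=\lambda\Gamma_k-\alpha_k\Gamma_{k-1},\qquad \dot\Gamma_{k-1}=\Gamma_k+b_{k-1}\Gamma_{k-1},$$

which gives (10). The last assertion follows from the definitions. ∎

**Lemma 3.3.** *For $1\le k\le N$ and all $t>0$,*

$$W_k\ne0,\qquad 19N<\beta_k<28N,\qquad 16Nk\le\Omega_k\le32Nk. \tag{12}$$

*Proof.* We use induction on $k$. The hypothesis is that, for all $t>0$ and all zeros $\lambda$ of $\Pi$,

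$$W_1,\dots,W_{k-1}\ne0,\qquad \psi_{k-1}(\lambda)\ne0,\qquad |e_k(\lambda)|\le2(k-1). \tag{13}$$

This is trivial for $k=1$. Under (13), $h_{k-1}$ and $\Gamma_{k-1}(\lambda)$ are smooth on $(0,\infty)$. Consider the following conditions, required at every zero $\lambda$:

$$h_{k-1}\ne0,\qquad \Gamma_{k-1}(\lambda)\ne0,\qquad \beta_k\ge18N,\qquad |z(\lambda)|\le2k. \tag{14}$$

*Step 1: (14) holds strictly for small $t$.* The substitution $s\mapsto s/t$ replaces the zeros $\lambda$ by $t\lambda$ and the time by 1. It preserves $\beta_k$ and $z$, and it multiplies $h_{k-1}$ and $\Gamma_{k-1}$ by powers of $t$. By continuity in the zeros, it suffices to examine $\Pi=s^M$, where $M=\deg\Pi\ge24N$.

In that case $W_j$ is a Wronskian of distinct powers, so it is a nonzero multiple of $t^{j(M-j)}$. Hence $h_{k-1}\ne0$ and $\beta_k=M-2k+1>18N$. The first two identities in (11) give $\Gamma_{k-1}(0)\ne0$ and $z=k$.

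*Step 2: (14) implies (12).* Since $\operatorname{Re}\lambda\le0$, (9) gives $\operatorname{Re}(1/g)\ge18N-4k\ge14N$. Therefore

$$|g|\le\frac1{14N},\qquad |gz|\le\frac k{7N}\le\frac17.$$

Split each sum in (8) into $\kappa$ copies of the origin and the at most $N$ zeros of $\pi$. The values $g_0,z_0$ at the origin are real, and the first two sums give

$$\frac{13}{14}\le\kappa g_0\le\frac{15}{14},\qquad \frac{6k}7\le\kappa g_0z_0\le\frac{8k}7 .$$

It follows that

$$\frac{112N}5\le\frac1{g_0}\le\frac{336N}{13},\qquad \frac{4k}5\le z_0\le\frac{16k}{13},\qquad 0<g_0z_0\le\frac1{21}.$$

Thus $\beta_k=1/g_0-z_0-e_k(0)$ lies strictly between $19N$ and $28N$.

In the third sum of (8), the $\kappa$ copies of the origin contribute between $128Nk/7$ and $384Nk/13$. The zeros of $\pi$ contribute at most $N\cdot2k\cdot\frac87=16Nk/7$ in modulus. Hence $16Nk\le\Omega_k\le32Nk$.

*Step 3: (14) persists.* Suppose that (14) holds strictly on a maximal interval $(0,\tau)$ with $\tau<\infty$. By (7), (10) and Step 2, the logarithmic derivatives of $h_{k-1}$ and $\Gamma_{k-1}(\lambda)$ are bounded as $t\uparrow\tau$. These functions are therefore nonzero at $\tau$. So (14) and (12) hold at $\tau$, and in particular $\beta_k(\tau)>19N$.

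By maximality, $|z(\lambda)|=2k$ at $\tau$ for some $\lambda$. But there (10) gives

$$\frac t2\frac d{dt}|z|^2\le2k\big[(1+2k-\beta_k)\,2k+32Nk\big]<0,$$

because $1+2k\le3N$. This contradicts $|z|<2k$ before $\tau$. Hence (12) holds for all $t>0$.

*Step 4: induction.* By (9), $\operatorname{Re}\rho\ge\beta_k-2N>16N$. Thus $\psi_k(\lambda)\ne0$ and $|e_{k+1}|=\Omega_k/|\rho|\le2k$. This is (13) for $k+1$. ∎

*Proof of Theorem 3.1.* For $j<N$, put $v_j=\langle r\psi_j\rangle/h_j$. Then $v_0=f/\mathcal K$, and (6) and (7) give

$$\dot v_{j-1}=-\omega_jv_j,\qquad \omega_j=\Omega_j/t^2>0,\qquad 1\le j<N.$$

The function $v_{\deg r}$ equals the leading coefficient of $r$, and $v_j=0$ for larger $j$. Rolle's theorem now gives (a).

For (b), these equations show that the functions $f/\mathcal K$ lie in the span of

$$\varphi_0=1,\qquad \varphi_j(t)=\int_1^t\omega_1(\tau_1)\int_1^{\tau_1}\omega_2(\tau_2)\cdots\int_1^{\tau_{j-1}}\omega_j(\tau_j)\,d\tau_j\cdots d\tau_1,\quad j<N.$$

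Let $\Delta(t_1,\dots,t_N)=\det[\varphi_{j-1}(t_i)]$. Subtracting consecutive rows gives

$$\Delta(t_1,\dots,t_N)=\int_{t_1}^{t_2}\!\!\cdots\!\int_{t_{N-1}}^{t_N}\Delta^-(\tau_1,\dots,\tau_{N-1})\prod_i\omega_1(\tau_i)\,d\tau_{N-1}\cdots d\tau_1,$$

where $\Delta^-$ is built in the same way from $\omega_2,\dots,\omega_{N-1}$. On increasing tuples, $\Delta$ is therefore positive, increasing in the weights, and homogeneous in them of total degree $N(N-1)/2$.

For the weights $16Nj/t^2$, it is a constant multiple of the Vandermonde determinant of the points $-1/t_i$. By (12), the true weights lie between these and twice these. Cramer's rule thus gives

$$\frac{|f(t)|}{\mathcal K(t)}\le2^{N(N-1)/2}\sum_i\frac{|f(t_i)|}{\mathcal K(t_i)}\prod_{j\ne i}\left|\frac{t^{-1}-t_j^{-1}}{t_i^{-1}-t_j^{-1}}\right|.$$

Here $\mathcal K=W_1$ is positive, since it is positive near zero and never vanishes. Finally, $0<t\dot{\mathcal K}/\mathcal K=\beta_1<28N$ gives $\mathcal K(t)/\mathcal K(t_i)\le\max\{1,(t/t_i)^{28N}\}$. ∎

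### 3.2 Data Characteristics of Filtered Samples

**Theorem 3.4.** *Let $w\in\mathcal S(N,\sigma)$ and $T\ge N$. For arbitrary $0<t_1<\dots<t_T$, put $Z=[\bar w(t_1),\dots,\bar w(t_T)]$. Then*

$$\operatorname{im}Z=\operatorname{span}(w). \tag{15}$$

*Moreover, $\bar w(t)\bar w(t)^\top\preceq\big(\sum_{i\le N}\gamma_i(t)^2\big)ZZ^\top$ for every $t>0$.*

*Proof.* The columns of $Z$ lie in $\operatorname{span}(w)$ by (5). For any covector $\theta$, one has $\theta^\top\hat w=r/\pi$ with $\deg r<N$, so $\theta^\top\bar w=r(D)\mathcal K$. If $\theta^\top Z=0$, Theorem 3.1(a) forces $r=0$, and hence $\theta^\top w\equiv0$. The inequality follows from Theorem 3.1(b) and the Cauchy–Schwarz inequality. ∎

Switched inputs require a version with delays. We use Pólya's criterion [12]: if the Wronskians of $f_1,\dots,f_k$ have no zeros on an interval for every $k\le N$, then each nontrivial combination of $f_1,\dots,f_N$ has fewer than $N$ zeros there. The following argument is standard in total positivity [13].

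**Corollary 3.5.** *Let $\mathcal K$ be as in Theorem 3.1, let $0\le\tau_0<\dots<\tau_L$, and let $n_0+\dots+n_L=N$. If the real polynomials $r_l$ have degree less than $n_l$ and are not all zero, then $\sum_l(r_l(D)\mathcal K)(t-\tau_l)$ has fewer than $N$ zeros in $(\tau_L,\infty)$.*

*Proof.* List the functions $\mathcal K^{(j)}(t-\tau_l)$, $j<n_l$, first by $l$ and then by increasing $j$. Suppose that the Wronskian of the first $k$ vanishes at some $t>\tau_L$. A linear dependence among its rows gives a nonzero $r$ with $\deg r<k$ such that $r(D)\mathcal K$ has $k$ zeros among the points $t-\tau_l$. This contradicts Theorem 3.1(a), so Pólya's criterion applies. ∎

### 3.3 Necessity of the Conditions

Call a nonzero proper real rational filter $\mathcal H$ *$T$-lossless* on $\mathcal S(N,\sigma)$ if (15) holds with $\mathcal H$ in place of (5), for every $w$ in the class and all $T$ distinct positive instants.

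**Theorem 3.6.** *Let $N\ge2$, and let $\mathcal H$ be $T$-lossless on $\mathcal S(N,\sigma)$.*

*(a) Necessarily $T\ge N$.*

*(b) The filter has a pole in $\operatorname{Re}s\ge\sigma$. In particular, no rational filter works for all $\sigma$, and no Hurwitz filter works for $\sigma=0$.*

*(c) If $T=N$, the filter has relative degree at least $2N-1$.*

*Proof.* The span of $w$ can have dimension $N$, which gives (a). For the rest, shift to $\sigma=0$. Losslessness implies that the response to each nonzero scalar signal in the class has fewer than $T$ distinct positive zeros.

If $\mathcal H$ is Hurwitz, choose $\omega>0$ with $\mathcal H(\mathrm i\omega)\ne0$. The response to $\cos\omega t$ approaches a nonzero sinusoid and has infinitely many zeros. This proves (b).

For (c), suppose that the relative degree is at most $2N-2$. By Rolle's theorem, adding integrators preserves the bound on distinct zeros. We may thus assume that $s^{2N-2}\mathcal H(s)\to1$ at infinity.

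Let $\hat{\mathcal K}_0=s^{2-2N}/(s^2+1)$. Then $\mathcal K_0^{(2N-2)}=\sin t$ and $\mathcal K_0^{(2N-3)}=1-\cos t$. For $j\le2N-4$, one has $\mathcal K_0^{(j)}\sim t^{2N-3-j}/(2N-3-j)!$ as $t\to\infty$. Separating the bottom right entry of its Wronskian gives

$$W_N=W_{N-1}\sin t+O\big(t^{(N-1)^2-1}\big),\qquad W_{N-1}\sim c\,t^{(N-1)^2},\quad c\ne0.$$

So $W_N$ changes sign. Taking closely spaced instants shows that $\det[\mathcal K_0^{(j-1)}(t_i)]_{i,j=1}^N$ takes both signs on increasing tuples.

Now put

$$\hat{\mathcal K}_\varepsilon(s)=\frac{\varepsilon^{2-2N}\mathcal H(s/\varepsilon)}{(s^2+1)(1+\varepsilon s)^{N-2}}.$$

Dominated convergence in the inversion integral on $\operatorname{Re}s=1$ gives $\mathcal K_\varepsilon^{(j)}(t)\to\mathcal K_0^{(j)}(t)$ for $j<N$ as $\varepsilon\downarrow0$. For small $\varepsilon$, the determinant for $\mathcal K_\varepsilon$ also takes both signs. Increasing tuples form a connected set, so it vanishes at one of them.

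Hence $r(D)\mathcal K_\varepsilon$ has $N$ distinct positive zeros for some nonzero $r$ with $\deg r<N$. After rescaling time, this function is the response of $\mathcal H$ to a nonzero signal in $\mathcal S(N,0)$, a contradiction. ∎

## 4 Off-Policy Iteration from Arbitrary Samples

### 4.1 The Rank Condition

Apply (5) to $\eta$ and $y$, and form

$$\bar E=[\bar\eta(t_1),\dots,\bar\eta(t_T)],\qquad \bar Y=[\bar y(t_1),\dots,\bar y(t_T)].$$

**Theorem 4.1.** *Let Assumption 2.1 hold and let $x_0$ be arbitrary. In each of the following cases, $\operatorname{im}\bar E=\mathcal V$, and hence $\operatorname{rank}\bar E=(m+2)n$, for any $T\ge N$ distinct positive instants.*

*(a) The input belongs to $\mathcal S(q,\sigma)$ and is PE of order $2n$, and $N=q+2n$.*

*(b) The matrix $A$ is cyclic and $N=(m+2)n$. The input is a real signal $\sum_{j=1}^{mn}a_je^{s_jt}$. Its exponents are fixed, distinct, closed under conjugation, not eigenvalues of $A$, and have real parts at most $\sigma$. Its amplitudes avoid a null set, which depends on the plant, $x_0$ and the exponents, but not on the instants.*

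*(c) The input is piecewise constant, with jumps at $0<\tau_1<\dots<\tau_L$ whose vectors span $\mathbb R^m$. All instants exceed $\tau_L$, and $N=2n(L+1)+1$.*

*Proof.* In (a) and (b), $\eta\in\mathcal S(N,\sigma)$ by (3). By Theorem 3.4 and Lemma 2.3, it suffices to show that

$$\Theta_1\hat u+\Theta_0=0 \tag{16}$$

forces $\Theta_1=0$, since then $\Theta_0=0$ as well.

(a) The row $r=d\Theta_1$ has degree less than $2n$, and (16) makes $r\hat u$ a polynomial. Thus $r(D)u\equiv0$, and PE gives $r=0$.

(b) Put $\xi=x_0-\sum_j(s_jI-A)^{-1}Ba_j$. We require two conditions:

1. The vector $\xi$ is cyclic for $A$.
2. No nonzero polynomial row $r$ of degree less than $n$ satisfies $r(s_j)a_j=0$ for all $j$.

Each condition says that a polynomial in the amplitudes is nonzero. The first can be met over $\mathbb C$, because controllability and $mn\ge n$ make the map from amplitudes to $\xi$ surjective. The second is met by assigning each unit vector to $n$ exponents. Conjugate-symmetric amplitudes form a real form of the complex amplitude space, so both conditions hold outside a null set.

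By (4), the polar part of (16) at the eigenvalues of $A$ is $\ell(sI-A)^{-1}\xi$. The first condition gives $\ell=0$, so $\Theta_1$ is a polynomial row of degree less than $n$. The residues at the $s_j$ give $\Theta_1(s_j)a_j=0$, and the second condition gives $\Theta_1=0$.

(c) Write $\hat u=s^{-1}\sum_{l=0}^La_le^{-\tau_ls}$ with $\tau_0=0$, and take $\pi=s\,d\,\Lambda$. For $t>\tau_L$, (3) gives

$$\theta^\top\bar\eta(t)=\sum_l(r_l(D)\mathcal K)(t-\tau_l),\qquad r_0=d\Theta_1a_0+s\,d\Theta_0,\qquad r_l=d\Theta_1a_l\quad(l\ge1).$$

Here $\deg r_0\le2n$ and $\deg r_l<2n$. If $\theta^\top\bar E=0$, Corollary 3.5 makes every $r_l$ vanish. The jumps span $\mathbb R^m$, so $\Theta_1=0$, and then $\Theta_0=0$. Lemma 2.3 and the inclusion $\operatorname{im}\bar E\subseteq\mathcal V$ finish the proof. ∎

**Remark 4.2.** In (a), use $n$ sinusoids in each channel, with all frequencies distinct and positive. This input is PE of order $2n$ and has $q=2mn$, so one experiment with any $2(m+1)n$ samples serves all plants satisfying Assumption 2.1. Case (b) attains the count stated in [1], which is minimal because rank cannot exceed $T$. Case (c) addresses the question on piecewise constant excitation in [1, Section 5], for samples filtered by (5).

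### 4.2 Policy Iteration Algorithm

The iteration below is that of [1]. Only its data matrices are changed.

**Algorithm 1 (Policy iteration from arbitrary samples).**

1. **Data collection.** Apply an input from Theorem 4.1 and record $\bar E$ and $\bar Y$.
2. **Projection.** Let the rows of $F_1$ be an orthonormal basis of $\operatorname{im}\bar E$. Put $\Phi=F_1\bar E$, $\Psi=F_1(\mathcal A_s\bar E+\mathcal B^y\bar Y)$ and $\mathcal B_F=F_1\mathcal B^u$.
3. **Initialization.** Choose $K^0$ such that $\Psi\Phi^\dagger-\mathcal B_FK^0$ is Hurwitz.
4. **Iteration.** For $i=0,1,\dots$, solve

$$(\Psi-\mathcal B_FK^i\Phi)^\top\Sigma^i\Phi+\Phi^\top\Sigma^i(\Psi-\mathcal B_FK^i\Phi)+\bar Y^\top Q\bar Y+\Phi^\top(K^i)^\top RK^i\Phi=0, \tag{17}$$

and set $K^{i+1}=R^{-1}\mathcal B_F^\top\Sigma^i$.

**Proposition 4.3.** *Under the hypotheses of Theorem 4.1, an admissible $K^0$ exists and each equation (17) has a unique solution. The gains are stabilizing and converge to a gain $K^*$ with $K^*F_1\eta=K_x^*x$ along every solution of (1)–(2) that starts from $(x_0,\eta_0)$.*

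*Proof.* Put $\mathcal A_F=F_1\mathcal AF_1^\top$ and $S_F=SF_1^\top$. The filter (5) preserves constant linear relations, so $\bar Y=CS_F\Phi$ and $\Psi=\mathcal A_F\Phi$. Since $\Phi$ has full row rank, (17) is equivalent to the Lyapunov equation for $(\mathcal A_F,\mathcal B_F)$ with state weight $S_F^\top C^\top QCS_F$.

Theorem 4.1 and Lemma 2.3 give $S_F\mathcal A_F=AS_F$ and $S_F\mathcal B_F=B$. Controllability makes $S_F$ surjective. On $\ker S_F$, the matrix $\mathcal A_F$ is similar to a restriction of $\mathcal A_s$ and is therefore Hurwitz. The transformed problem is thus stabilizable and detectable, and its stabilizing Riccati solution is $S_F^\top P^*S_F$.

For a stabilizable and detectable problem, Kleinman's iteration from a stabilizing gain remains stabilizing and converges to the stabilizing Riccati solution [17], [18, Chapter 9]. Hence $K^i\to K_x^*S_F$. Finally, $S_FF_1\eta=x$ because $\eta\in\mathcal V$. ∎

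The algorithm never uses the values of the sampling instants. The filter (5) is needed only during the experiment, and the controller retains the Hurwitz filter (2). As in [1], exact agreement with state feedback holds for continuations or repetitions of the experiment, because $S$ depends on $x_0$.

## 5 Further Discussion

**Raw output samples.** If the plant starts at rest, the filter can be placed at its input. No processing of the output is then needed.

**Proposition 5.1.** *Consider strictly proper plants at rest, with $m$ inputs, order at most $n$, and poles in $\operatorname{Re}s\le\sigma$. Apply the input*

$$\hat u_j=(s-\sigma)^{-48mn+2n(j-1)},\qquad j=1,\dots,m.$$

*The output values at any $2mn$ known distinct positive instants determine the transfer matrix. No fixed input and fixed set of fewer instants does so.*

*Proof.* A row of the difference of two such transfer matrices has the form $[r_1,\dots,r_m]/(d\tilde d)$, where $d$ and $\tilde d$ have degree $n$ and $\deg r_j<2n$. The corresponding output difference is covered by Theorem 3.1 with

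$$N=2mn,\qquad \pi=d\tilde d,\qquad r=\sum_j(s-\sigma)^{2n(j-1)}r_j.$$

If it vanishes at $N$ instants, then $r=0$, and so every $r_j=0$.

Conversely, fix coprime admissible $d,\tilde d$ of degree $n$. The numerators form a space of dimension $2mn$. With fewer samples, some nonzero row over $d\tilde d$ produces only zero samples. Partial fractions express it as the difference of two plants of order at most $n$, with the other output rows set to zero. ∎

**Output-error fitting.** Output-error criteria can have spurious local minima, and classical uniqueness results concern limiting criteria with special inputs [19]. Theorem 3.1 gives uniqueness for finitely many arbitrary samples. The proof uses the sign-matching argument of nonlinear approximation theory [20].

**Proposition 5.2.** *In Proposition 5.1, let $m=p=1$ and let $y$ be the exact output. Let $y_{b,a}$ be the response of $b/a$, where $a$ is monic of degree $n$ with zeros in $\operatorname{Re}s<\sigma$, and $\deg b<n$. For any $T\ge2n$ distinct positive instants and any weights $c_i>0$, every stationary point of*

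$$V(b,a)=\sum_{i=1}^Tc_i\big(y_{b,a}(t_i)-y(t_i)\big)^2$$

*satisfies $b/a=G$.*

*Proof.* Write $b/a=b_0/a_0$ in lowest terms, with $\deg a_0=n_0$. The first variations of $b/a$ are

$$\frac{a_0\,\delta b-b_0\,\delta a}{a\,a_0},\qquad \deg\delta b<n,\quad\deg\delta a<n.$$

By coprimeness, their numerators fill all polynomials of degree less than $n+n_0$.

Suppose that $b/a\ne G$. By Theorem 3.1 with $N=2n$, the residual $e=y_{b,a}-y$ has $k<n+n_0$ positive zeros. Choose a nonzero variation with numerator of degree at most $k$ whose response $f$ has these $k$ zeros. Theorem 3.1 excludes any further zero, so $ef$ has one strict sign away from them. Since $T>k$, we obtain $\sum_ic_ie(t_i)f(t_i)\ne0$. The point is not stationary. ∎

**Numerical limitations.** The constants $\gamma_i$ do not depend on the plant, but they grow rapidly with $N$. They compare the samples with the filtered record, in which fast modes are strongly attenuated. The results therefore guarantee rank and do not guarantee good conditioning relative to the raw data. No numerical experiments are reported.

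## 6 Conclusion

For noise-free signals of order $N$ with a known growth bound, a fixed filter makes any $N$ distinct positive sampling instants preserve the span of the continuous record. For $N\ge2$, the least order of a rational filter with this property lies between $2N-1$ and $24N$. For the inputs in Theorem 4.1, the sampled rank condition of data-enabled output feedback control thus follows from the design of the experiment, with no knowledge of the plant's frequencies. The exact least order and the best attainable sensitivity to noise remain open.
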